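\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cu}{\overline{c}}
\newcommand{\cl}{\underline{c}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\capa}{cap}

\title{How Much Can Disturbance Preview Help in Single-Input Stochastic LQR?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks by what factor the optimal stochastic LQR cost with $p$ steps of disturbance preview can exceed the noncausal cost when the cost weights are arbitrary. We answer this for controllable, single-input, time-invariant plants of order $n$ on the infinite horizon. If the plant has an eigenvalue outside the unit circle, or if the disturbance does not enter through the control channel, then the factor is unbounded for every $p$. In all other cases it is at most $\pi n$. As $p\to\infty$, the worst-case factor then tends to one if the plant is stable. If instead the plant has eigenvalues on the unit circle, and the largest Jordan block there has size $k$, then the limit lies between $2k$ and $\pi k$. It equals $2$ for $k=1$ and $\pi k-\log(4\pi ek)+o(1)$ as $k\to\infty$. The same asymptotic formula gives the largest advantage of smoothing over filtering for a scalar Gaussian signal of order $k$ in continuous-time white noise.
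\end{abstract}

\section{Introduction}

This paper studies how much a stochastic Linear Quadratic Regulator (LQR) can gain from seeing the future of its disturbance. Liu, Lessard and Seiler \cite{LLS} give formulas for the optimal average cost $J_p$ with $p$ steps of preview and for the cost $J_{nc}$ of the noncausal controller. They prove that $J_p\to J_{nc}$ geometrically. In their aircraft example the cost falls from $J_0\approx29.4$ to $J_{nc}\approx17.8$. Both the rate and the total saving depend on the weights $(Q,R)$. However, a preview sensor may have to be selected before the weights are tuned. It is therefore natural to ask for the supremum $\Gamma_p$ of $J_p/J_{nc}$ over all weights, which is a property of the plant alone.

Preview control has a long history, e.g. \cite{Tomizuka,Hazell}, and the noncausal controller is now a common benchmark. Its expected cost is compared with the causal cost in \cite{GH}. Exponential decay of the benefit of additional predictions is shown in \cite{Yu}. The optimal competitive ratio against adversarial disturbances is computed in \cite{Sabag}, and $H_\infty$ and regret criteria with finite preview are treated in \cite{LS}. These results concern fixed weights, and their formulas and bounds depend on those weights.

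We make three contributions for controllable single-input plants of order $n$. Call the disturbance \emph{matched} if it enters through the control channel. First, we show that $\Gamma_p$ is finite exactly when the disturbance is matched and no eigenvalue lies outside the unit circle, and that $\Gamma_p\le\pi n$ whenever it is finite (Sections~\ref{sec:unbounded} and \ref{sec:matched}). Second, we show that in this case $\Gamma_p\to1$ exactly when the plant is stable. For stable plants with $n\ge2$ the rate is of order $1/p$, so the geometric rate of \cite{LLS} is not uniform in the weights. Third, for the remaining plants with finite $\Gamma_p$ we prove
\[
\lim_{p\to\infty}\Gamma_p=\pi k-\log(4\pi ek)+o(1)\quad\mbox{as }k\to\infty,
\]
where $k$ is the size of the largest Jordan block on the unit circle (Section~\ref{sec:marginal}). In particular, the constant $\pi$ cannot be lowered. These results rest on an extremal problem for rational functions (Section~\ref{sec:extremal}). Section~\ref{sec:ext} gives consequences for matched multi-input plants and for estimation, and Section~\ref{sec:example} contains examples.

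The closest earlier work is on the dual comparison of filtering with smoothing. Anderson and Chirarattananon \cite{AC} bound the ratio of the two errors in terms of the peak signal-to-noise ratio (SNR). Guo, Shamai and Verd\'u \cite{GSV} show that the filtering error is the average of the smoothing error over SNR. The ratio is at most $2$ for first-order spectra (see the formulas in \cite{Venkat}), and it tends to $2n$ at high SNR for Butterworth spectra of order $n$ \cite{VanTrees}. We are not aware of an earlier bound in terms of the order alone. Our results show that the Butterworth value $2n$ is not the worst case. On the analytic side, we use the radial slit maps with which Tikhonov and Yuditskii \cite{TY} proved the sharp Remez inequality on the circle. Their inequality is a pointwise bound for polynomials. We need an integral bound for rational functions with free poles, and we must also account for the set where the function is small.

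\section{Notation}

The spectral radius of $A$ is $\rho(A)$, and $A$ is Schur if $\rho(A)<1$. We write $\D$ for the open unit disk, $\T$ for the unit circle, and $m$ for arc length on $\T$ normalized to total mass one. The interior of $K\subset\T$ relative to $\T$ is $K^\circ$. Standard facts on potentials and univalent functions can be found in \cite{Ransford,Pommerenke}. Two functions appear repeatedly:
\[
\gamma(x):=\int_0^x\sec t\,dt=\tfrac12\log\frac{1+\sin x}{1-\sin x}\quad(0\le x<\tfrac\pi2),
\qquad
\nu(y):=\frac{y}{\sqrt{y^2-1}}-1\quad(y>1).
\]
The function $\gamma$ is increasing and convex, and $\nu$ is decreasing. The substitution $y=(x+x^{-1})/2$ with $0<x<1$ gives $\nu=2x^2/(1-x^2)$ and $\nu\,dy=-dx$. Hence
\begin{align}
\label{eq:nuint}
\int_1^\infty\nu\,dy=1,\qquad\int_1^\infty\nu\log\nu\,dy=-\log2 .
\end{align}

\section{Problem Formulation}

The plant is
\begin{align}
\label{eq:plant}
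x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad x_t\in\R^n,
\end{align}
where $w_t$ is IID with zero mean and identity covariance. Throughout, $(A,B_u)$ is controllable and $B_w\ne0$. The input $u_t$ is scalar, except in Lemma~\ref{lem:var} and Corollary~\ref{cor:mimo}. We also take $A$ nonsingular, but only in order to quote \cite{LLS}. The disturbance is \emph{matched} if $B_w=B_uF$ for some $F$.

The objective is the long-run average of $x_t^\top Qx_t+u_t^\top Ru_t$ with $Q,R\succ0$. A controller with preview $p\ge0$ knows the states up to time $t$ and the disturbances up to time $t+p$. Thus the current disturbance is known even when $p=0$. Let $P$ be the stabilizing solution of the Riccati equation
\[
P=Q+A^\top PA-K_x^\top HK_x,\qquad H:=R+B_u^\top PB_u,\qquad K_x:=H^{-1}B_u^\top PA,
\]
so that $\hat A:=A-B_uK_x$ is Schur. It is shown in \cite{LLS} that the optimal cost over stabilizing controllers is
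\begin{align}
\label{eq:Jp}
J_p=\tr[B_w^\top PB_w]-\sum_{j=0}^p\big\|H^{-1/2}B_u^\top(\hat A^\top)^jPB_w\big\|_F^2 ,
\end{align}
and that the noncausal cost $J_{nc}$ is given by the same formula with $p=\infty$.

\begin{problem}[Largest Benefit of Full Preview]
\label{prob:main}
For a controllable single-input plant \eqref{eq:plant}, determine the size of
\[
\Gamma_p:=\sup_{Q\succ0,\,R>0}\frac{J_p}{J_{nc}}
\qquad\mbox{and}\qquad
\Gamma_\infty:=\lim_{p\to\infty}\Gamma_p .
\]
\end{problem}

Lemma~\ref{lem:var} below shows that $J_{nc}>0$. The limit exists in $[1,\infty]$ because $\Gamma_p$ is nonincreasing. It equals one exactly when $J_p/J_{nc}\to1$ uniformly in the weights.

\section{An Extremal Problem for Rational Functions}
\label{sec:extremal}

This section does not involve the plant. Let $\mathcal R_n$ be the set of nonzero rational functions $\phi$ that have at most $2n$ poles on the Riemann sphere, counted with multiplicity, and satisfy $0\le\phi\le\infty$ on $\T$. Define
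\[
L(\phi):=\int_\T\log(1+\phi)\,dm,\qquad
M(\phi):=\int_\T\frac{\phi}{1+\phi}\,dm,\qquad
\cu_n:=\sup_{\phi\in\mathcal R_n}\frac{1-e^{-L(\phi)}}{M(\phi)} .
\]
We will bound $\cu_n$ from above and a related constant $\cl_n$ from below.

\subsection{Comparison With a Single Arc}

For $0<a<\pi$ let $K_a:=\{e^{i\omega}:a\le|\omega|\le\pi\}$. The relation
\[
\frac{f_a(z)}{(1+f_a(z))^2}=\cos^2(a/2)\,\frac{z}{(1+z)^2}
\]
defines a conformal map $f_a$ of $\D$ onto $\D\setminus[r,1)$, where $\sin(a/2)=(1-r)/(1+r)$. It takes $K_a^\circ$ onto $\T\setminus\{1\}$. Put $\nu_a:=zf_a'/f_a-1$. Then $\re\nu_a>-1$ in $\D$ because $f_a$ is starlike. Differentiation gives
\begin{align}
\label{eq:nua}
\nu_a(e^{i\omega})=|f_a'(e^{i\omega})|-1=\nu\left(\frac{|\sin(\omega/2)|}{\sin(a/2)}\right)\quad\mbox{on }K_a^\circ .
\end{align}
The first lemma compares a general set with $K_a$. The bound on the Green function in its proof is the potential-theoretic form of the inequality in \cite{TY}.

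\begin{lemma}
\label{lem:slit}
Let $K\ne\T$ be a nonempty finite union of nondegenerate closed arcs, with equilibrium measure $\mu$. Let $E:=\T\setminus K$. There exist $a\in(0,\pi m(E)]$ and an analytic map $\psi:\D\to\D$ such that:
\begin{enumerate}
\item $\psi$ continues analytically across $K^\circ$ and maps it injectively onto a subset of full measure of $K_a^\circ$. On $K^\circ$ we have $|\psi'|\ge1$ and $d\mu=(1+\nu_a\circ\psi)\,|\psi'|\,dm$.
\item If $U$ is subharmonic on the sphere except for finitely many logarithmic poles of total weight at most $\beta$, then
\[
\int U\,d(m-\mu)\le\beta\,\gamma(a/2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Green function $g(z):=\int\log|z-\zeta|\,d\mu(\zeta)-\log\capa K$ is continuous, zero on $K$, and positive elsewhere. Define
\[
f(z):=(\capa K)^2\,z\exp\Big(-2\int\log(1-\bar\zeta z)\,d\mu(\zeta)\Big),\qquad z\in\D .
\]
Then $|f|=|z|e^{-2g}$ and $zf'/f=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)$. Thus $f$ is a starlike univalent map into $\D$. It continues across $K^\circ$ by reflection, and $d\mu=|f'|\,dm$ there. The endpoints of $K$ carry no mass.

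Let $r$ be the radius of the largest disk about $0$ contained in $f(\D)$. The Schwarz lemma for $f^{-1}$ on this disk gives $|f(z)|\ge r|z|$ in $\D$. Hence $r<1$. Defining $a$ by $\sin(a/2)=(1-r)/(1+r)$, we obtain
\begin{align}
\label{eq:gbound}
0\le g\le\tfrac12\log(1/r)=\gamma(a/2)\quad\mbox{on }\overline\D .
\end{align}
Multiply $f$ by a unimodular constant so that it omits $r$. It then omits $[r,1)$ by starlikeness, and we set $\psi:=f_a^{-1}\circ f$.

For $z\in K^\circ$, the image under $f$ of a half-neighborhood of $z$ contains a half-neighborhood of $f(z)$. Therefore $f$ is injective on $K^\circ$ and omits $1$ there. So $\psi$ continues across $K^\circ$ and maps it injectively into $K_a^\circ$. The Schwarz inequality $|\psi(z)|\le|z|$ gives $|\psi'|\ge1$ on $K^\circ$, and the chain rule gives the formula for $\mu$. Both $\mu$ and $|f_a'|\,dm$ on $K_a$ have mass one, so the image has full measure. Consequently
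\begin{align}
\label{eq:delta}
\delta:=m(E)-\frac a\pi=\int_K(|\psi'|-1)\,dm\ge0 .
\end{align}

For Statement 2, let $[z,y]$ denote chordal distance. The Riesz representation on the sphere is
\[
U(z)=\mbox{const}+\int\log[z,y]\,d(\sigma_+-\sigma_-)(y),
\]
where $\sigma_\pm\ge0$ have the same mass, which is at most $\beta$. Moreover,
\[
\int\log[z,y]\,d(\mu-m)(z)=\tilde g(y)+\log\capa K,\qquad\tilde g(y):=g(y)-\log^+|y| .
\]
Since $\tilde g(1/\bar y)=\tilde g(y)$, the bounds \eqref{eq:gbound} hold for $\tilde g$ on the whole sphere. Thus $\int U\,d(m-\mu)=\int\tilde g\,d(\sigma_--\sigma_+)\le\beta\gamma(a/2)$.
\end{proof}

\subsection{Upper Bounds}

Averaging Lemma~\ref{lem:slit} over the level sets of $\phi$ gives a nonasymptotic inequality.

\begin{lemma}
\label{lem:LM}
If $n\ge2$, $\phi\in\mathcal R_n$ and $M(\phi)<1/2$, then $L(\phi)\le n\,\gamma(\pi M(\phi))$.
\end{lemma}

\begin{proof}
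For $t\ge1$ let $E_t:=\{z\in\T:\phi>t\}$, so that $m(E_t)\le2M<1$. Suppose $E_t$ is nonempty and $t$ is not a critical value of $\phi$. Let $U$ be the Green function of the complement of $[0,t]$, with pole at infinity, composed with $\phi$. Then $U=0$ on $K=\T\setminus E_t$, and its poles have total weight at most $2n$. Lemma~\ref{lem:slit} and the convexity of $\gamma$ give
\[
\int_{E_t}\arccosh(2\phi/t-1)\,dm\le2n\,\gamma(\pi m(E_t)/2)\le C\,m(E_t),
\qquad C:=\frac{n\gamma(\pi M)}{M}\ge\pi n>6 .
\]
This is trivial for empty $E_t$, so it holds for almost every $t\ge1$. Integrate against $t^{-2}dt$ to get
\begin{align}
\label{eq:ell}
\int_{E_1}\ell(\phi)\,dm\le C\int_{E_1}\Big(1-\frac1\phi\Big)dm,
\qquad\ell(x):=\frac1x\int_1^x\arccosh(2y-1)\,dy .
\end{align}

We claim that $\log(1+x)\le\ell(x)+\frac{6}{x(1+x)}$ for $x\ge1$. After multiplication by $x$, this says that
\[
\Psi(x):=(x-\tfrac12)\arccosh(2x-1)-\sqrt{x^2-x}+\frac6{1+x}-x\log(1+x)\ge0 .
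\]
The function $\Psi$ is convex because $\Psi''\ge\frac1x-\frac1{1+x}-\frac1{(1+x)^2}>0$. Also $\Psi(5)=0.561\ldots$ and $\Psi'(5)=0.095\ldots$, so the tangent at $5$ is positive on $[1,\infty)$. This proves the claim.

Finally, $1-\frac1x+\frac1{x(1+x)}=\frac x{1+x}$, and $\log(1+x)\le\frac{2x}{1+x}$ for $0\le x\le1$. Together with \eqref{eq:ell} these give $L\le CM$.
\end{proof}

\begin{theorem}
\label{thm:upper}
We have $\cu_1\le2$ and $\cu_n\le\pi n$ for all $n$. Moreover, $\cu_n\le\pi n-\log(4\pi en)+o(1)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $n=1$. Spectral factorization gives $1/(1+\phi)=|S|^2$ on $\T$, where $S$ has degree at most one and is analytic and zero-free in $\D$. The image $S(\D)$ is a disk or a point. Its center $c$ and radius $r$ satisfy $r\le|c|\le1-r$. With $s:=|S(0)|=e^{-L/2}$,
\[
1-M-s^2=r^2-|S(0)-c|^2\le(r+|c|-s)(r-|c|+s)\le(1-s)s\le\tfrac12(1-s^2).
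\]
Hence $1-e^{-L}\le2M$.

Let $n\ge2$ and $x:=\pi nM$. There is nothing to prove if $x\ge1$. Otherwise Lemma~\ref{lem:LM} and $\cos t\ge1-t$ give $L\le n\gamma(x/n)\le\gamma(x)\le-\log(1-x)$. Thus $\cu_n\le\pi n$.

The asymptotic bound takes four steps, in which $n$ is large.

\emph{Step 1: One high level set.} Choose $\phi\in\mathcal R_n$ with $C:=(1-e^{-L})/M\ge\cu_n-1/n$. We need only consider those $n$ for which $C\ge n$. Then $M\le1/n$, $C\le\pi n$ and $CM\le L$. Fix $T\in[n^3,2n^3]$ that is not a critical value of $\phi$, and put
\[
K:=\{z\in\T:\phi\le T\},\quad E:=\T\setminus K,\quad\chi:=\frac\phi{1+\phi},\quad Y:=\int_K\chi\,dm,\quad D:=C-1-2\log T .
\]
On $K$ we have $\log(1+\phi)\le2\chi\log T$. So $E$ is nonempty, since otherwise $C\le2\log T$. Also $m(E)\le2/n$. Take $a\le2\pi/n$ and $\psi$ from Lemma~\ref{lem:slit}, and $\delta$ from \eqref{eq:delta}. Set $\alpha:=a/\pi$, $N:=\nu_a\circ\psi$ and $d\tilde m:=|\psi'|\,dm$. On $K$,
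\begin{align}
\label{eq:split}
d(\mu-m)=N\,d\tilde m+(|\psi'|-1)\,dm,\qquad\int_KN\,d\tilde m=\alpha .
\end{align}

\emph{Step 2: The test function.} We use the Marchenko--Pastur law \cite{MP}, $d\mu_0(t)=\frac1{2\pi}\sqrt{(4-t)/t}\,dt$ on $[0,4]$, to exploit the nonnegativity of $\phi$. It has mean one and $\int\log t\,d\mu_0=-1$. Its Cauchy transform $(1-\sqrt{1-4/x})/2$ has real part at most $1/2$ for $x>0$. Hence
\begin{align}
\label{eq:MP}
\int\log|x-t|\,d\mu_0(t)\le\min\{x/2-1,\ \log(x+1)\},\qquad x\ge0,
\end{align}
where the second bound is Jensen's inequality. Define
\[
s:=\frac{N}{2D(1+N/n)},\qquad V:=\int\log|\phi-ts|\,d\mu_0(t),\qquad W:=\log|\phi|+n^{-2}\log\frac{4|\phi|}{T}.
\]
Since $\re N\ge-1$, we have $|s|\le3n/(2D)\le2$ in $\D$. The function $s$ is positive on $K^\circ$, so it extends by reflection to the complement of $\overline E$ with the same bound. Thus $V$ is subharmonic on the open set $\{|\phi|<T\}$, which does not meet $\overline E$.

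Where $|\phi|\ge T/9$ we have $V=\log|\phi|+O(n^{-3})$. So $V>W$ near $\{|\phi|=T/8\}$ and $V<W$ near $\{|\phi|=T/2\}$. Let
\[
U:=\begin{cases}
V,&|\phi|\le T/8,\\
\max(V,W),&T/8<|\phi|<T/2,\\
W,&|\phi|\ge T/2 .
\end{cases}
\]
Then $U$ is subharmonic on the sphere except for poles of total weight at most $2n(1+n^{-2})$. On $E$ we have $U\ge\log(1+\phi)$. On $K^\circ$ we have $U\le V+2n^{-2}\le2\log T$.

\emph{Step 3: Reduction to one arc.} Note that $2n(1+n^{-2})\gamma(a/2)=\alpha(\pi n+o(1))$. Lemma~\ref{lem:slit} and \eqref{eq:split} therefore give
\[
L\le\int_EU\,dm+2Y\log T\le\alpha(\pi n+o(1))+\int_KNV\,d\tilde m+2(\delta+Y)\log T .
\]
In the other direction,
\[
L\ge CM\ge C(1-1/T)(\alpha+\delta)+CY\ge\alpha(C-o(1))+(C-1)(\delta+Y).
\]
Combine the two bounds, use $\delta+Y\ge\int_K\chi\,d\tilde m$, and add $\alpha\log D$ to both sides. This yields
\begin{align}
\label{eq:reduced}
C+\log D-\pi n\le o(1)+\frac1\alpha\int_K\big[N(V+\log D)-D\chi\big]\,d\tilde m .
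\end{align}
Apply \eqref{eq:MP} at $\phi/s$ and write $x=D\phi$. The integrand in \eqref{eq:reduced} is then at most $h_n(N)$, where
\[
h_n(v):=\max_{0\le x\le n^5}\left[\min\Big\{v\log\frac v{2e}+x+\frac{xv}n,\ \ v\log(x+v)\Big\}-\frac x{1+x/D}\right].
\]
Change variables by $\psi$ and use \eqref{eq:nua} with $\omega=ay$:
\begin{align}
\label{eq:onearc}
\frac1\alpha\int_Kh_n(N)\,d\tilde m=\int_1^{\pi/a}h_n\big(\nu(\xi(y))\big)\,dy,\qquad\xi(y):=\frac{\sin(ay/2)}{\sin(a/2)} .
\end{align}

\emph{Step 4: The limit.} We use $x/(1+x/D)\ge\frac12\min(x,D)$ to establish two properties of $h_n$.

First, if $v_n\to v>0$ then $\limsup h_n(v_n)\le v\log(v/2e)$. Indeed, for $x\le n^{1/3}$ the first term of the minimum gives at most $v_n\log(v_n/2e)+xv_n/n+x^2/D$. For $x>n^{1/3}$ the second term gives at most $O(\log n)-n^{1/3}/2$.

Second, $h_n(v)\le11v\log(2+v)$ for all $v>0$. Here we use the second term of the minimum. If $x\le D$, then $v\log(x+v)-x/2\le v\log(2v)$. If $x>D$ and $v\le\sqrt n$, the bracket is negative. If $v>\sqrt n$, then $x+v\le2v^{10}$.

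Now $\xi(y)\to y$ as $n\to\infty$, and concavity gives $\xi(y)\ge(1+y)/2$ on $[1,\pi/a]$ for small $a$. The integrands in \eqref{eq:onearc} thus have a common integrable majorant. Fatou's lemma and \eqref{eq:nuint} give
\[
\limsup\,(C+\log D-\pi n)\le\int_1^\infty\nu\log\frac\nu{2e}\,dy=-\log(4e).
\]
Since $\log D=\log C+o(1)$, it follows that $C\le\pi n-\log(4\pi en)+o(1)$.
\end{proof}

\subsection{Lower Bounds}

Let $\mathcal P_k$ be the set of nonzero real polynomials of degree at most $k$ that vanish at $0$ and are either even or odd. Define
\[
\Lambda(q):=\int_0^\infty\log(1+q^2)\,\frac{dx}{x^2}\bigg/\int_0^\infty\frac{q^2}{1+q^2}\,\frac{dx}{x^2},
\qquad\cl_k:=\sup_{q\in\mathcal P_k}\Lambda(q).
\]
The next proof uses polynomials of Bernstein--Szeg\H{o} type \cite{Szego}.

\begin{theorem}
\label{thm:lower}
We have $\cl_k\ge2k$ for all $k\ge1$, and $\cl_k\ge\pi k-\log(4\pi ek)-o(1)$ as $k\to\infty$.
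\end{theorem}

\begin{proof}
Integration by parts gives $\Lambda(x^k)=2k$.

Fix an even polynomial $\Pi$ that is positive on $[-1,1]$. By the Fej\'er--Riesz theorem there is a real even polynomial $d$, zero-free in $\D$ and with $d(0)>0$, such that $|d(e^{i\vartheta})|^2=x^2\Pi(x)$ for $x=\cos\vartheta$. In particular $d(\pm i)=0$, and $d>0$ on $[0,1]$. For $k\ge\deg d$ define $q_k\in\mathcal P_k$ by
\[
q_k\Big(\frac{\zeta+\zeta^{-1}}2\Big):=\frac{\zeta^{-k}d(\zeta)+\zeta^kd(1/\zeta)}{\sqrt{2\pi k}} .
\]
On $(0,1)$ we have $\pi kq_k^2=|d|^2+\re(\zeta^{-2k}d^2)$ with $\zeta=e^{i\vartheta}$. By the Riemann--Lebesgue lemma, the denominator of $\Lambda(q_k)$ is at most
\begin{align}
\label{eq:den}
1+\int_0^1q_k^2\,\frac{dx}{x^2}=1+\frac1{\pi k}\Big(\int_0^1\Pi\,dx+o(1)\Big).
\end{align}

For $y=\cosh t$ with $t>0$,
\[
q_k(y)=\frac{e^{kt}d(e^{-t})}{\sqrt{2\pi k}}\left(1+e^{-2kt}\frac{d(e^t)}{d(e^{-t})}\right).
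\]
The last factor tends to $1$ for each $t$. For large $k$ it lies between $1/2$ and a constant, uniformly in $t$, because $d(e^t)>0$ for small $t$. The Poisson formula for the complement of $[-1,1]$ gives
\[
\log d(e^{-t})^2=\int_0^1\frac{2y\sqrt{y^2-1}}{\pi(y^2-x^2)\sqrt{1-x^2}}\,\log(x^2\Pi(x))\,dx .
\]
Integrating this kernel against $dy/y^2$ over $(1,\infty)$ produces
\[
\kappa(x):=\frac1{\sqrt{1-x^2}\,(1+\sqrt{1-x^2})}=\frac{\nu(1/x)}{x^2}.
\]
Also $\int_1^\infty\arccosh y\,dy/y^2=\pi/2$. Hence the numerator of $\Lambda(q_k)$ is at least
\[
\int_1^\infty\log q_k^2\,\frac{dy}{y^2}=\pi k-\log(2\pi k)+\int_0^1\kappa\log(x^2\Pi)\,dx+o(1).
\]
Dividing by \eqref{eq:den} gives
\[
\liminf_{k\to\infty}\big(\cl_k-\pi k+\log(2\pi k)\big)\ge\int_0^1\big[\kappa\log(x^2\Pi)-\Pi\big]\,dx .
\]
Let $\Pi$ tend uniformly on $[0,1]$ to $\min(\kappa,j)$, and then let $j\to\infty$. The right side tends to $\int_1^\infty(\nu\log\nu-\nu)\,dy=-\log(2e)$.
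\end{proof}

\section{Main Results}

\subsection{Plants With Unbounded Benefit}
\label{sec:unbounded}

We first record the usual impulse-response interpretation of an $H_2$ cost.

\begin{lemma}
\label{lem:var}
Allow any number of inputs. For a column $b$ of $B_w$, consider square-summable two-sided solutions of $x_{t+1}=Ax_t+B_uu_t+b\,\mathbf 1_{\{t=0\}}$ that vanish for $t<-p$. Then $J_p$ is the sum over the columns of the minimum of $\sum_t(x_t^\top Qx_t+u_t^\top Ru_t)$. Moreover,
\begin{align}
\label{eq:Jnc}
J_{nc}=\sum_b\int_\T\min\{x^*Qx+u^*Ru:\ (zI-A)x-B_uu=b\}\,dm(z)>0 .
\end{align}
\end{lemma}

\begin{proof}
Put $v_t:=u_t+K_xx_t$. By the Riccati equation, the total cost telescopes to
\[
\sum_tv_t^\top Hv_t+b^\top Pb+2b^\top P\sum_{j=0}^p\hat A^jB_uv_{-j}.
\]
Minimizing over $v$ gives \eqref{eq:Jp}. The same calculation applies with $p=\infty$, and Parseval's identity then gives \eqref{eq:Jnc}. The pointwise minimizer is continuous in $z$ by controllability, so it defines a square-summable solution.
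\end{proof}

The next theorem uses the classical limitations imposed by nonminimum-phase zeros and unstable poles \cite{Seron}. These persist under any finite preview but disappear for the noncausal controller.

\begin{theorem}
\label{thm:unbounded}
Consider Problem~\ref{prob:main}. If the disturbance is not matched, or if $\rho(A)>1$, then $\Gamma_p=\infty$ for every $p$.
\end{theorem}

\begin{proof}
For $|\zeta|>1$ write $\hat x(\zeta):=\sum_{t\ge-p}x_t\zeta^{-t}$, and similarly for $u$. Every solution in Lemma~\ref{lem:var} satisfies
\begin{align}
\label{eq:interp}
(\zeta I-A)\hat x(\zeta)=B_u\hat u(\zeta)+b .
\end{align}
Suppose some column $b$ is not a multiple of $B_u$. Choose a real $\zeta>1$ that is not an eigenvalue of $A$. There is a row vector $c$ with $c(\zeta I-A)^{-1}B_u=0$ and $c(\zeta I-A)^{-1}b=1$, so $c\hat x(\zeta)=1$. Take $Q=c^\top c+\epsilon I$ and $R=\epsilon$. The Cauchy--Schwarz inequality gives $J_p\ge(\sum_{t\ge-p}\zeta^{-2t})^{-1}$ for every $\epsilon$.

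On the other hand, $c(zI-A)^{-1}B_u$ is not identically zero, by controllability. So for all but finitely many $z$, each constraint in \eqref{eq:Jnc} has a solution with $cx=0$. Dominated convergence gives $J_{nc}\to0$ as $\epsilon\downarrow0$.

Now suppose the disturbance is matched and $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$. Take a column $b=B_uf$ with $f\ne0$. Multiply \eqref{eq:interp} at $\zeta=\lambda$ by a left eigenvector. Controllability gives $\hat u(\lambda)=-f$. Hence $J_p$ is bounded away from zero for $Q=\epsilon I$ and $R=1$. Choosing $u=0$ in \eqref{eq:Jnc} for almost every $z$ shows again that $J_{nc}\to0$.
\end{proof}

\subsection{Matched Plants With $\rho(A)\le1$}
\label{sec:matched}

We now connect the remaining plants with Section~\ref{sec:extremal}. For $\phi\in\mathcal R_n$ define
\begin{align}
\label{eq:outer}
S(z)=\sum_{j\ge0}s_jz^j:=\exp\Big(-\frac12\int_\T\frac{\zeta+z}{\zeta-z}\log(1+\phi)\,dm(\zeta)\Big),
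\qquad\mathcal J_p(\phi):=1-\sum_{j=0}^p|s_j|^2 .
\end{align}
This is the outer function with $|S|^2=1/(1+\phi)$ on $\T$. Thus $\mathcal J_0=1-e^{-L}$ and $\mathcal J_p-M=\sum_{j>p}|s_j|^2$. Let $\Delta(z):=\det(zI-A)$. Let $\mathcal G$ be the set of functions $\theta/\Delta$, where $\theta$ is a nonzero real polynomial of degree less than $n$.

\begin{lemma}
\label{lem:matched}
Consider Problem~\ref{prob:main} with $B_w=B_uF$ and $\rho(A)\le1$. Scale the weights so that $R=1$, and let $\phi(z):=\|Q^{1/2}(zI-A)^{-1}B_u\|^2$ on $\T$. Then $\phi\in\mathcal R_n$, $J_p=\|F\|^2\mathcal J_p(\phi)$ and $J_{nc}=\|F\|^2M(\phi)$. Moreover,
\begin{align}
\label{eq:GammaG}
\Gamma_p=\sup_{G\in\mathcal G}\frac{\mathcal J_p(|G|^2)}{M(|G|^2)}
\end{align}
and
\begin{align}
\label{eq:sumrule}
(p+1)\big(\mathcal J_p(\phi)-M(\phi)\big)\le\frac12\int_\T|S|^2(\tau_{\hat A}-\tau_A)\,dm\le\frac n2 .
\end{align}
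Here $\tau_X(z):=\sum_\lambda\frac{1-|\lambda|^2}{|1-\lambda z|^2}$, where the sum is over the eigenvalues of $X$ with multiplicity.
\end{lemma}

\begin{proof}
By the Fej\'er--Riesz theorem, $\phi=|G|^2$ for some $G\in\mathcal G$. Hence $\phi\in\mathcal R_n$. The return difference identity \cite{AM} states that $1+\phi=H|1+K_x(zI-A)^{-1}B_u|^2$ on $\T$. It follows that
\[
S(z)=H^{-1/2}\frac{\det(I-zA)}{\det(I-z\hat A)}=H^{-1/2}\big(1-zK_x(I-z\hat A)^{-1}B_u\big).
\]
Indeed, this function has the correct modulus, is positive at $0$, and has no zeros in $\D$ since $\rho(A)\le1$. Now $B_u^\top PB_u=H-1$ and $B_u^\top P\hat A=K_x$. So \eqref{eq:Jp} becomes
\[
\frac{J_p}{\|F\|^2}=1-\frac1H-\frac1H\sum_{j=1}^p(K_x\hat A^{j-1}B_u)^2=\mathcal J_p(\phi).
\]
Letting $p\to\infty$ gives the formula for $J_{nc}$.

Conversely, every $G\in\mathcal G$ equals $c(zI-A)^{-1}B_u$ for some row vector $c$, by controllability. For $Q=c^\top c+\epsilon I$ and $\epsilon\downarrow0$, we have $\log(1+\phi)\to\log(1+|G|^2)$ in $L^1$. Hence $M$ and each $s_j$ converge. This proves \eqref{eq:GammaG}.

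Finally, $\re(zS'/S)=(\tau_{\hat A}-\tau_A)/2$ almost everywhere on $\T$. The classical area formula $\sum_jj|s_j|^2=\int|S|^2\re(zS'/S)\,dm$ gives the first inequality in \eqref{eq:sumrule}. The second follows from $|S|\le1$, $\tau_A\ge0$ and $\int\tau_{\hat A}\,dm=n$.
\end{proof}

\begin{theorem}
\label{thm:bounded}
Consider Problem~\ref{prob:main} with a matched disturbance and $\rho(A)\le1$. Then
\[
\Gamma_p\le\cu_n\le\pi n\quad\mbox{for every }p\ge0 .
\]
If $A$ is Schur with eigenvalues $\lambda_1,\ldots,\lambda_n$, then also
\begin{align}
\label{eq:stable}
\Gamma_p\le1+\frac1{2(p+1)}\sum_{i=1}^n\frac{1+|\lambda_i|}{1-|\lambda_i|}.
\end{align}
If $A$ is Schur and $n\ge2$, there is $c_A>0$ such that $\Gamma_p\ge1+c_A/(p+1)$ for every $p$.
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:matched}, Theorem~\ref{thm:upper} and $\mathcal J_p\le1-e^{-L}$.

If $A$ is Schur, then $\int\tau_A\,dm=n$ as well. The middle term of \eqref{eq:sumrule} therefore equals
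\[
\frac12\int_\T(1-|S|^2)(\tau_A-\tau_{\hat A})\,dm\le\frac M2\max_\T\tau_A .
\]
This gives \eqref{eq:stable}.

For the lower bound take $G=\eta(z-1)/\Delta\in\mathcal G$ with $\eta\ge1$. Below, $c_1$ and $c_2$ are positive constants that depend only on $A$. Integration over the arc $|z-1|\le1/\eta$ gives $\sum_j|s_j|^2\ge c_1/\eta$. Also $|(1-z)S(z)|\le c_2/\eta$ on $\T$, and hence in $\D$. With $r^2=1-\frac1{2(p+1)}$,
\[
\sum_{j=0}^p|s_j|^2\le2\int_\T|S(rz)|^2\,dm\le\frac{4c_2^2(p+1)}{\eta^2}.
\]
Let $\eta$ be a sufficiently large fixed multiple of $p+1$. Then $\mathcal J_p-M\ge c_1/(2\eta)$, and the claim follows from $M\le1$.
\end{proof}

\subsection{Eigenvalues on the Unit Circle}
\label{sec:marginal}

When $\rho(A)=1$, no finite preview is close to the noncausal cost for all weights. The next theorem measures the factor that remains.

\begin{theorem}
\label{thm:marginal}
Consider Problem~\ref{prob:main} with a matched disturbance and $\rho(A)=1$. Let $k$ be the size of the largest Jordan block of $A$ with eigenvalue on $\T$. Then
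\[
2k\le\cl_k\le\Gamma_\infty\le\cu_k\le\pi k .
\]
In particular, $\Gamma_\infty=2$ if $k=1$. As $k\to\infty$, uniformly over such plants, each of $\cl_k$, $\Gamma_\infty$ and $\cu_k$ equals
\[
\pi k-\log(4\pi ek)+o(1).
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:upper} and \ref{thm:lower}, it suffices to prove $\cl_k\le\Gamma_\infty\le\cu_k$. A controllable single-input plant has one Jordan block per eigenvalue. So $k$ is the largest multiplicity of a root of $\Delta$ on $\T$.

\emph{Lower bound.} Let $\lambda\in\T$ have multiplicity $k$. Fix $q\in\mathcal P_k$ and $p$, and set
\[
G_1(z):=q\Big(\frac{i\epsilon\lambda}{z-\lambda}\Big).
\]
If $\lambda=\pm1$, let $G$ be whichever of $G_1$ and $iG_1$ has real coefficients. Otherwise let $G(z):=G_1(z)+\overline{G_1(\bar z)}$. In both cases $G\in\mathcal G$.

Substitute $z=\lambda e^{i\epsilon y}$ with $|\epsilon y|\le\pi$. For nonreal $\lambda$, symmetry lets us restrict to the upper or lower half of $\T$ that contains $\lambda$. The second term of $G$ is $O(\epsilon)$ there. As $\epsilon\downarrow0$ we have $|G|\to|q(1/y)|$ and $|G|\le\mbox{const}\cdot(|y|^{-1}+|y|^{-k})$. By dominated convergence, $L/\epsilon$ and $M/\epsilon$ have finite positive limits with ratio $\Lambda(q)$.

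By \eqref{eq:outer}, $|S-1|\le3L/2$ on $|z|=1/2$. Cauchy's estimates then give $\mathcal J_p=L+O(L^2)$ for fixed $p$. Hence $\Gamma_p\ge\Lambda(q)$ by \eqref{eq:GammaG}, and so $\Gamma_\infty\ge\cl_k$.

\emph{Upper bound.} Choose weights depending on $p$ so that $J_p/J_{nc}\to\Gamma_\infty$. All limits below are as $p\to\infty$, and all constants depend only on $A$. Since $\Gamma_\infty\ge2$, inequality \eqref{eq:sumrule} forces $M(\phi)\to0$. Write $\phi=|G|^2$ with $G=\theta/\Delta$, and let $\beta$ be the largest modulus of a coefficient of $\theta$. Compactness gives $M(\phi)\ge c\min(\beta^2,1)$, so $\beta\to0$.

Partial fractions give
\[
G=G_0+\sum_\lambda q_\lambda(x_\lambda),\qquad x_\lambda(z):=i\,\frac{z+\lambda}{z-\lambda},
\]
where $\lambda$ runs over the distinct eigenvalues on $\T$. Here $G_0=O(\beta)$ uniformly on $\T$. Each $q_\lambda$ is a complex polynomial of degree at most $k$ with $q_\lambda(0)=0$, and its largest coefficient has modulus $\beta_\lambda=O(\beta)$. Discard the terms with $q_\lambda=0$. Then $\phi_\lambda:=|q_\lambda(x_\lambda)|^2$ belongs to $\mathcal R_k$, and $L(\phi_\lambda)\to0$. Therefore
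\begin{align}
\label{eq:local}
L(\phi_\lambda)\le(\cu_k+o(1))\,M(\phi_\lambda).
\end{align}

We next show that $M(\phi_\lambda)$ concentrates near $\lambda$. On $\T$ the variable $x=x_\lambda$ is real, and $dm=dx/(\pi(1+x^2))$. Choose $X\in[1,1/\beta_\lambda]$ so that the largest coefficient of $q_\lambda(Xx)$ has modulus one. Integrating over $0\le x\le X$ and using compactness again gives
\[
M(\phi_\lambda)\ge c/X\ge c\beta_\lambda .
\]
Let $I_\lambda$ be the arc $|z-\lambda|<\beta^{1/(4k)}$. These arcs are eventually disjoint. Off $I_\lambda$ we have $\phi_\lambda=O(\beta_\lambda^2\beta^{-1/2})=o(\beta_\lambda)$. Write $L_\lambda$ and $M_\lambda$ for the integrals $L$ and $M$ restricted to $I_\lambda$. Then \eqref{eq:local} gives $L_\lambda(\phi_\lambda)\le(\cu_k+o(1))M_\lambda(\phi_\lambda)$.

On $I_\lambda$ we have $G-q_\lambda(x_\lambda)=O(\beta)$. The functions $\sqrt{\log(1+t^2)}$ and $t/\sqrt{1+t^2}$ are $1$-Lipschitz for $t\ge0$. By Minkowski's inequality, replacing $\phi_\lambda$ with $\phi$ changes $L_\lambda^{1/2}$ and $M_\lambda^{1/2}$ by $O(\beta\,m(I_\lambda)^{1/2})=o(M(\phi)^{1/2})$. Hence
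\[
L_\lambda(\phi)\le\cu_kM_\lambda(\phi)+o(M(\phi)).
\]
Outside the arcs, $\phi\to0$ uniformly, so $\log(1+\phi)\le(1+o(1))\phi/(1+\phi)$ there. Since $\cu_k\ge1$, summing the pieces yields $\mathcal J_p(\phi)\le L(\phi)\le(\cu_k+o(1))M(\phi)$.
\end{proof}

A chain of $n$ integrators with a matched disturbance has $k=n$, and hence $\cl_n\le\Gamma_p\le\cu_n$ for every $p$. So for every $p$, the supremum of the finite values of $\Gamma_p$ over single-input plants of order $n$ is $\pi n-\log(4\pi en)+o(1)$.

\subsection{Several Inputs and Relation to Smoothing}
\label{sec:ext}

A bound linear in $n$ also holds with several inputs. It involves the balance between the input weight and the disturbance covariance.

\begin{corollary}
\label{cor:mimo}
Let $(A,B_u)$ be controllable with any number of inputs, $\rho(A)\le1$ and $B_w=B_uF$. Assume $\Sigma:=R^{1/2}FF^\top R^{1/2}\succ0$. Then, for all $Q\succ0$ and $p\ge0$,
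\[
J_p\le4n\,\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)}\,J_{nc}.
\]
\end{corollary}

\begin{proof}
Rescale the input so that $R=I$. Let $\Phi:=B_u^\top(zI-A)^{-*}Q(zI-A)^{-1}B_u$ and $\phi:=\det(I+\Phi)-1$. Equations \eqref{eq:Jp} and \eqref{eq:Jnc} give
\[
J_0=\tr[\Sigma(I-H^{-1})],\qquad J_{nc}=\int_\T\tr[\Sigma\,\Phi(I+\Phi)^{-1}]\,dm\ge\lambda_{\min}(\Sigma)M(\phi).
\]
The last step uses $\sum_it_i\ge1-\prod_i(1-t_i)$ for $t_i\in[0,1]$. The return difference identity gives $1+\phi=\det H\,|\det(zI-\hat A)/\Delta(z)|^2$. So $\phi\in\mathcal R_n$, and $L=\log\det H$ by Jensen's formula.

It remains to show that $\tr[I-H^{-1}]\le4nM$. Since $H-I$ has rank at most $n$, this trace is at most $\min(n,L)$. That settles the case $M\ge1/4$. If $M<1/4$ and $n\ge2$, Lemma~\ref{lem:LM} gives $L\le4nM\gamma(\pi/4)<4nM$. If $n=1$, the trace equals $1-e^{-L}\le2M$.
\end{proof}

Next consider a scalar stationary Gaussian signal in continuous time with spectral density $\Phi(y)$, observed in independent white Gaussian noise of unit intensity. The filtering and smoothing errors are given by the Yovits--Jackson and Wiener formulas \cite{VanTrees}:
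\[
e_f=\frac1{2\pi}\int_\R\log(1+\Phi)\,dy,\qquad e_s=\frac1{2\pi}\int_\R\frac\Phi{1+\Phi}\,dy .
\]

\begin{corollary}
The supremum of $e_f/e_s$ over nonzero integrable rational spectral densities of degree at most $2n$ lies in $[\cl_n,\cu_n]$. Thus it is at most $\pi n$, and it equals $\pi n-\log(4\pi en)+o(1)$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The function $\phi(e^{i\omega}):=\Phi(\epsilon^{-1}\tan(\omega/2))$ belongs to $\mathcal R_n$. Monotone convergence gives $L/(2\epsilon)\to e_f$ and $M/(2\epsilon)\to e_s$ as $\epsilon\downarrow0$. Hence $e_f\le\cu_ne_s$. Conversely, for $q\in\mathcal P_n$ take $\Phi(y)=y^{2n}q(1/y)^2/(y^2+\epsilon^2)^n$. Then $e_f/e_s\to\Lambda(q)$ as $\epsilon\downarrow0$.
\end{proof}

\section{Example}
\label{sec:example}

\subsection{Integrator Chains}

Take $x_{t+1}=x_t+u_t+w_t$ and $R=1$. Then $\hat A=1/H$, and Lemma~\ref{lem:matched} gives
\[
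J_{nc}=\frac{1-\hat A}{1+\hat A},\qquad\frac{J_p}{J_{nc}}=1+\hat A^{2p+1}.
\]
For fixed $Q$ this is the geometric convergence of \cite{LLS}. As $Q\to0$ we have $\hat A\to1$, so $\Gamma_p=2$ for every $p$.

For a chain of $k$ integrators, $q=x^k$ corresponds to penalizing only the last state. It gives the Butterworth value $2k$. This is already beaten at $k=3$ by $q=18x^3-x$. In that case
\[
1+q(x)^2=|1+5s+12s^2+18s^3|^2\quad\mbox{at }s=ix .
\]
The numerator and denominator of $\Lambda(q)$ evaluate to $5\pi$ and $11\pi/14$. Thus a triple integrator with a matched disturbance has $\Gamma_p\ge70/11>6$ for every $p$.

\subsection{Mass-Spring-Damper}

The mass-spring-damper of \cite{LLS} has order two and a matched disturbance. Freeze its natural frequency at $1.5$, keeping the damping ratio $0.7$ and the sample time $0.02$. Both eigenvalues then have modulus $\sqrt{0.9589}$. Theorem~\ref{thm:bounded} gives
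\[
J_p\le\min\Big\{2\pi,\ 1+\frac{96}{p+1}\Big\}\,J_{nc}
\]
for every choice of weights.

\section{Conclusion}

This paper classified controllable single-input plants by the largest factor that full disturbance preview can save over finite preview. The factor is either infinite or at most $\pi n$. When it is finite, its limit for long preview is one for stable plants. Otherwise the limit is $\pi k-\log(4\pi ek)+o(1)$, where $k$ is the size of the largest Jordan block on the unit circle. We have not determined the exact constant for a fixed $k\ge2$. A full classification for several inputs also remains open.

\end{document}
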